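\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def \R {{\mathbb R}}
\def \C {\mathcal{C}}
\def \d {\mathbf d}
\def \g {\mathfrak g}
\def \s {\mathfrak s}
\def \K {\mathcal K}
\def \A {\mathcal A}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\VF}{Vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Open-loop stabilization with unbounded controls]{Open-loop stabilization of control systems with unbounded controls under two rank conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give rank conditions under which a system with unbounded controls is stabilized by one control $u(t)$, the same for all initial states. They concern the Lie algebra generated by the smooth vector fields that the system can follow, in both directions, in arbitrarily short time. Outside the target, this algebra must separate points and realize all jets of order two (three in dimension one). The dynamics is locally Lipschitz and vanishes on the target. The target is the zero set of a proper function which is $C^1$ and has no critical points elsewhere, for instance a compact convex set. Stabilization holds on any given bounded set. Under linear growth it is global, and one control works for all globally Lipschitz drifts that vanish on the target. The conditions hold for generic control-affine systems with at least two inputs. If they are assumed only near the target, a driftless system with complete vector fields is open-loop stabilizable on every bounded set if and only if any two states can be driven to the target together. The main tool is a Stone--Weierstrass theorem: the two rank conditions are necessary and sufficient for a Lie algebra of smooth vector fields to be dense.
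\end{abstract}

\maketitle

\section{Introduction}
This paper is about stabilizing a control system
\begin{equation}\label{E}
\dot x(t)=f(x(t),u(t)), \qquad u(t)\in U,
\end{equation}
to a compact target $\C\subset\R^n$ without measuring its state. The control set $U\subseteq\R^m$ is unbounded. Writing $\d$ for the distance from $\C$, we look for one locally bounded control $u:[0,+\infty)\to U$ and a function $\beta\in\mathcal{KL}$ such that all the corresponding trajectories satisfy
\begin{equation}\label{KLintro}
\d(x(t))\le\beta(\d(x(0)),t)\qquad\forall t\ge0.
\end{equation}

\vskip 0.2 truecm
When the control is allowed to depend on $x(0)$, property \eqref{KLintro} is global asymptotic controllability (GAC). It is equivalent to sample stabilizability and to the existence of a nonsmooth control Lyapunov function \cite{CLSS,R02}. Lai and Motta \cite{LM} proved these equivalences for systems with unbounded controls and feedbacks that may blow up at the target. They also showed that nothing changes if the system is replaced by its impulsive extension, which contains a \emph{fast dynamics} acting in zero time. Stabilizers based on Lie brackets or on oscillations are constructed, for example, in \cite{C92,FMR,GHZ}. All these strategies use the state.

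The example of \cite{LM} suggests that unbounded controls can do more. The scalar system $\dot x=x-x^3u$ is not GAC to the origin with bounded controls, and it is stabilized there by the feedback $u=2/x^2$. But the control $u(t)=2e^{2t}$ stabilizes it too, since it gives
$$
x(t)^{-2}=e^{-2t}x(0)^{-2}+e^{2t}-e^{-2t}.
$$
The blow-up of the feedback at the target has been exchanged for growth in time, and the sensor is no longer needed. We ask how general this is.

\vskip 0.2 truecm
State-independent controls have been studied from two sides. Vibrational control \cite{M80,BBM,B02} stabilizes by periodic inputs. It proceeds by finding a stable averaged system, and its general criteria are linear or local. Ensemble control moves many initial states by one input. Finite ensembles are controllable for generic vector fields \cite{AS20,CLT}. For a continuum of states, Agrachev and Sarychev \cite{AS20,AS22} assume that the Lie algebra of the system approximates arbitrary vector fields, and they verify this for particular families. The bracket generating condition alone gives control of diffeomorphisms if the controls may depend on the state \cite{AC}. We know of no earlier rank test for the density of the Lie algebra, and of no result showing that \eqref{KLintro} can generically be achieved by one control.

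\vskip 0.2 truecm
Our assumptions on the target and on the dynamics are the following.
\vskip 0.2 truecm
\noindent{\bf (Ht)} {\em There is a continuous, proper function $W:\R^n\to[0,+\infty)$ with $W^{-1}(0)=\C\neq\emptyset$, which is of class $C^1$ and has no critical points on $\R^n\setminus\C$.}
\vskip 0.2 truecm
\noindent{\bf (Hl)} {\em For every $u\in U$, the vector field $f(\cdot,u)$ is locally Lipschitz continuous on $\R^n$ and vanishes on $\C$.}
\vskip 0.2 truecm
\noindent A compact convex target satisfies {\bf (Ht)} with $W=\d$. Some invariance of $\C$, as in {\bf (Hl)}, is forced by \eqref{KLintro}.

Let $\g_f$ be the Lie algebra generated by the \emph{reversible fast fields} of \eqref{E}, that is, by the smooth vector fields on $\R^n\setminus\C$ that the system can follow in both directions in arbitrarily short time (see Definition \ref{Dfast}). For a control-affine system $\dot x=f_0(x)+\sum_iu_if_i(x)$ with $U=\R^m$, these include the smooth input fields $f_1,\dots,f_m$. For a Lie algebra $\g$ of smooth vector fields on an open set $\Omega\subseteq\R^n$, we consider two rank conditions.
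\vskip 0.2 truecm
\noindent{\bf (Hj)} {\em At every $x\in\Omega$, each $2$-jet of a vector field (each $3$-jet, if $n=1$) is the jet of an element of $\g$.}
\vskip 0.2 truecm
\noindent{\bf (Hs)} {\em For all $x\ne y$ in $\Omega$ there is $X\in\g$ with $X(x)\ne0$ and $X(y)=0$.}
\vskip 0.2 truecm
Assume {\bf (Ht)} and {\bf (Hl)}. Our main result, Theorem \ref{Tmain}, states that if $\g_f$ satisfies {\bf (Hj)} and {\bf (Hs)} on $\R^n\setminus\C$, then any bounded set of initial states is stabilized by one control, uniformly in the initial time. If $f$ grows at most linearly in $x$, the stabilization is global, and it survives the addition of any globally Lipschitz drift that vanishes on $\C$. The rank conditions hold for generic pairs of vector fields, however flat they are at the target (Proposition \ref{Pgen}). So, in this class, generic control-affine systems with two inputs are stabilized with no knowledge of the state or of the drift (Corollary \ref{Cgen}).

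Theorem \ref{Tpairs} is a converse result for complete input fields that satisfy the rank conditions only near $\C$. The driftless system satisfies \eqref{KLintro} on each bounded set, with one control for that set, if and only if any \emph{two} states can be driven to $\C$ together. The same is then true for every locally Lipschitz drift vanishing on $\C$. This is a continuous analogue of the fact that a finite automaton is synchronizable when each pair of states is \cite{Ce}.

\vskip 0.2 truecm
Both results rest on Theorem \ref{TSW}: \emph{a Lie algebra of smooth vector fields is dense if and only if it satisfies {\bf (Hj)} and {\bf (Hs)}.} The obstacle to such a statement is that a Lie algebra has no product to which the Stone--Weierstrass theorem could be applied. We obtain one from the theory of polynomial identities. Razmyslov \cite{Ra94} found that certain combinations of iterated brackets act on vector fields as multiplication by a function. We show that, under the rank conditions, the functions so obtained generate a dense algebra. The idea of proving density by finding a module inside a Lie algebra is also used in complex geometry \cite{KK}.

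The hypotheses leave out control-affine systems with one input, as well as volume-preserving input fields such as Hamiltonian vibrations. In particular we make no claim about the mechanical systems of \cite{BR10}. Conservation of volume is a real obstruction, as our example shows.

\vskip 0.2 truecm
Section \ref{s2} contains the density theorem and the genericity of its hypotheses. In Section \ref{s3} we turn elements of $\g_f$ into open-loop controls. The stabilization theorems are proved in Section \ref{s4}, and Section \ref{s5} gives the example.

\subsection{Notations}
We set $a\vee b:=\max\{a,b\}$ and $B_R(\C):=\{x:\ \d(x)\le R\}$, with $B_\infty(\C)=\R^n$. A function $\beta:[0,+\infty)^2\to[0,+\infty)$ is in $\mathcal{KL}$ if it is continuous, $\beta(\cdot,t)$ increases strictly from $0$ to $+\infty$, and $\beta(r,\cdot)$ decreases strictly to $0$ for $r>0$. Smooth means $C^\infty$. For an open set $\Omega\subseteq\R^n$, $\VF(\Omega)$ is the space of smooth vector fields on $\Omega$. Both $\VF(\Omega)$ and $C^\infty(\Omega)$ carry the topology of locally uniform convergence of all derivatives. We write $\ad_XY=[X,Y]:=DY\,X-DX\,Y$ and $Xa:=\langle\nabla a,X\rangle$, and $e^{tX}$ is the flow of $X$. The $k$-jet $j^kX(x)$ is the list of the derivatives of $X$ at $x$ of order at most $k$. A \emph{piecewise constant} control has finitely many switchings in each bounded interval.

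\section{Dense Lie algebras of vector fields}\label{s2}
We first express multiplication by certain functions through Lie brackets. We then deduce the density theorem and show that its hypotheses are generic.

\subsection{Multiplication through brackets}
A \emph{multilinear polynomial} is a real linear combination of the words $\xi_{\sigma(1)}\cdots\xi_{\sigma(l)}$ in noncommuting variables $\xi_1,\dots,\xi_l$, where $\sigma$ runs over the permutations. It is \emph{alternating} in a set of variables if it changes sign when two of them are exchanged.

The results of this subsection are due, in an algebraic setting, to Razmyslov \cite{Ra94}. So are the main devices, namely alternation in blocks of $n^2+2n$ variables and absorption of traces. We give proofs in the form that we need.

\begin{lemma}\label{Lalt}
Let $d:=n^2+2n$. There is a multilinear polynomial $P$ whose variables are partitioned into blocks of $d$ elements, which is alternating in each block, and such that $P(\ad_{X_1},\dots,\ad_{X_l})Y\ne0$ for some $X_1,\dots,X_l,Y\in\VF(\R^n)$.
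\end{lemma}

\begin{proof}
The projective vector fields $x\mapsto v+Ax+\langle w,x\rangle x$ form a Lie algebra isomorphic to $\mathfrak{sl}(n+1,\R)$. It has dimension $d$ and the same complexification as $\s:=\mathfrak{su}(n+1)$. By multilinearity, it suffices to find a polynomial $P$ of the stated form which does not vanish on the operators $\ad_X\in\End(\s)$, $X\in\s$.

We give $\s$ the inner product $\langle X,Y\rangle:=-\tr(\ad_X\ad_Y)$, for which each $\ad_X$ is skew-symmetric, and we fix an orthonormal basis $e_1,\dots,e_d$. Call a multilinear map $\s^l\to\End(\s)$ \emph{representable} if it equals $Q(\ad_{X_1},\dots,\ad_{X_l})$ for some multilinear polynomial $Q$.

\vskip 0.2 truecm
{\em Step 1.} (One alternating block) The matrices $A_i:=\ad_{e_i}$ are linearly independent. Hence there are positions $(p_j,q_j)$, $j=1,\dots,d$, with $\det\big((A_i)_{p_jq_j}\big)_{i,j}\ne0$. This determinant is the $(p_1,q_d)$ entry of
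$$
\sum_\sigma\sgn(\sigma)\,A_{\sigma(1)}T_1A_{\sigma(2)}T_2\cdots T_{d-1}A_{\sigma(d)}
$$
when $T_j$ is the matrix unit in position $(q_j,p_{j+1})$. The complexification of $\s$ is simple, so by Burnside's theorem the products of the $A_i$ span $\End(\s)$. Thus the sum is also nonzero for some choice of the $T_j$ among these products. Replacing every factor by a variable, we get a nonzero representable map $G:\s^k\to\End(\s)$, for some $k\ge d$, which is alternating in its first $d$ arguments.

\vskip 0.2 truecm
{\em Step 2.} (Absorption of traces) Let $H$ be representable and alternating in $d$ of its arguments, $X_1,\dots,X_d$. Since $\dim\s=d$, every $B\in\End(\s)$ satisfies
$$
\sum_{i=1}^dH(X_1,\dots,BX_i,\dots,X_d,\dots)=(\tr B)\,H(X_1,\dots,X_d,\dots).
$$
Take $B=\ad_Y\ad_Z$, where $Y,Z$ are new variables. The left-hand side is representable, because $\ad_{[Y,[Z,X]]}=[\ad_Y,[\ad_Z,\ad_X]]$. Therefore $\langle Y,Z\rangle H$ is representable. It is still alternating in $X_1,\dots,X_d$, so the operation can be repeated.

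\vskip 0.2 truecm
{\em Step 3.} (Alternation of all variables) The transpose $G^T$ is representable, by skew-symmetry. By Step 2, so is
$$
G(Y^1_1,\dots,Y^k_1)\,G(Z^1_1,\dots,Z^k_1)^T\ \prod_{j=1}^k\prod_{i=2}^d\langle Y^j_i,Z^j_i\rangle .
$$
Take a polynomial representing this map, and sum it with signs over all permutations of each of the $2k$ blocks $(Y^j_1,\dots,Y^j_d)$ and $(Z^j_1,\dots,Z^j_d)$. Call the result $P$, and evaluate it with every block equal to $(e_1,\dots,e_d)$. A term can be nonzero only if, for each $j$, the permutations of $Y^j$ and $Z^j$ agree at $2,\dots,d$. They then coincide, and their signs cancel. The value of $P$ is thus
$$
((d-1)!)^k\sum_{i_1,\dots,i_k}G(e_{i_1},\dots,e_{i_k})\,G(e_{i_1},\dots,e_{i_k})^T,
$$
which has positive trace because $G\ne0$.
\end{proof}

\begin{proposition}\label{Pmult}
There are a multilinear polynomial $P$ and a nonzero multilinear real form $\alpha$ on $2$-jets such that, for every open $\Omega\subseteq\R^n$ and all $X_1,\dots,X_l,Y\in\VF(\Omega)$,
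\begin{equation}\label{mult}
P(\ad_{X_1},\dots,\ad_{X_l})Y=\alpha(j^2X_1,\dots,j^2X_l)\,Y .
\end{equation}
\end{proposition}

\begin{proof}
Let $P$ be as in Lemma \ref{Lalt}. Every bracket contains one differentiation. Hence each component of $P(\ad_{X_1},\dots,\ad_{X_l})Y$ is a combination, with constant coefficients, of products
$$
\partial^{\gamma_1}X_1^{i_1}\cdots\partial^{\gamma_l}X_l^{i_l}\ \partial^{\gamma_0}Y^{i_0},\qquad |\gamma_0|+|\gamma_1|+\dots+|\gamma_l|=l .
$$
The coefficients are unique, since derivatives at a point can be prescribed freely. By alternation, a product with a nonzero coefficient has distinct labels $(i_j,\gamma_j)$ within each block. There are $n$ labels with $|\gamma|=0$ and $n^2$ labels with $|\gamma|=1$. So the sum of the $|\gamma_j|$ over a block is at least
$$
0\cdot n+1\cdot n^2+2\cdot n=d,
$$
and equality requires all $|\gamma_j|\le2$. There are $l/d$ blocks. It follows that $\gamma_0=0$ and that equality holds in each block. We have proved \eqref{mult} with $\alpha$ replaced by a nonzero multilinear map $M$ whose values are $n\times n$ matrices.

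If these values are all scalar, we are done. Otherwise $n\ge2$. Brackets commute with linear changes of coordinates, so the span of the values of $M$ is invariant under conjugation. It contains a nonscalar matrix, hence a nonzero commutator, and hence all of $\mathfrak{sl}(n,\R)$, which is irreducible under conjugation. Products of two traceless matrices span all matrices. Thus the product $P'$ of two copies of $P$, in disjoint variables, acts by matrices which span the full matrix algebra.

By the theorem of Formanek and Razmyslov \cite{F72,Ra73}, there is a multilinear polynomial $Q$ whose values on real $n\times n$ matrices are scalar and not all zero. Substituting copies of $P'$, in disjoint variables, for the variables of $Q$ gives the required polynomial.
\end{proof}

For $n=1$ one can take the alternating sum of the six products of three variables, and $\alpha$ is then a multiple of the Wronskian.

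\subsection{A Stone--Weierstrass theorem}

\begin{theorem}\label{TSW}
Let $\Omega\subseteq\R^n$ be open. A Lie subalgebra $\g\subseteq\VF(\Omega)$ is dense in $\VF(\Omega)$ if and only if it satisfies {\bf (Hj)} and {\bf (Hs)}.
\end{theorem}

\begin{proof}
For $x\neq y$, the maps $X\mapsto j^3X(x)$ and $X\mapsto(X(x),X(y))$ are continuous linear surjections onto finite-dimensional spaces. They remain surjective on any dense subspace, so the conditions are necessary. Assume now that they hold.

\vskip 0.2 truecm
{\em Step 1.} (Jets of order three) We claim that $\g$ realizes every $3$-jet at every point. For $n=1$ this is {\bf (Hj)}. Let $n\ge2$ and place the point at the origin. If the $2$-jets of $X,Y\in\g$ are those of homogeneous quadratic fields $Q_1,Q_2$, then $[X,Y]$ has the $3$-jet of $[Q_1,Q_2]$. So it suffices to show that such brackets span the fields $x^\gamma\partial_i$ with $|\gamma|=3$. For $|\mu|=2$ and $j\ne i$,
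$$
[x_i^2\partial_i,x^\mu\partial_i]=(\mu_i-2)\,x_ix^\mu\partial_i,\qquad
[x_i^2\partial_j,x_ix_j\partial_i]=x_i^3\partial_i-2x_i^2x_j\partial_j .
$$
The first formula covers $\gamma_i\in\{1,2\}$, and the second then covers $\gamma_i=3$. If $\gamma_i=0$, write $x^\gamma=x_kx^\mu$, choose $j$ with $\mu_j\ne0$, and use $[x_kx_j\partial_j,x^\mu\partial_i]=\mu_jx^\gamma\partial_i$.

\vskip 0.2 truecm
{\em Step 2.} (The algebra of multipliers) Set
$$
\A:=\{a\in C^\infty(\Omega):\ aY\in\g\ \ \forall Y\in\g\}.
$$
This is an algebra containing the constants. The identity $(Xa)Y=[X,aY]-a[X,Y]$ shows that
\begin{equation}\label{Xa}
Xa\in\A\qquad\forall a\in\A,\ X\in\g .
\end{equation}
By Proposition \ref{Pmult}, $\alpha(j^2X_1,\dots,j^2X_l)\in\A$ whenever $X_1,\dots,X_l\in\g$.

Fix $x\in\Omega$. Since $\alpha\ne0$, there are compactly supported fields $Z_1,\dots,Z_l\in\VF(\R^n)$ for which $\alpha(j^2Z_1,\dots,j^2Z_l)$ is not identically zero. This function has compact support, so its gradient is nonzero at some point. After a translation, that point is $x$. The gradient at $x$ depends only on the $3$-jets of the $Z_i$ at $x$. By Step 1 we can replace the $Z_i$ by elements of $\g$ with the same $3$-jets. We obtain $a\in\A$ with $\nabla a(x)\ne0$.

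\vskip 0.2 truecm
{\em Step 3.} (Density of $\A$) Let $x$ and $a$ be as above. For any matrix $B$ there is $X\in\g$ with $X(x)=0$ and $DX(x)=B$, and then $\nabla(Xa)(x)=B^T\nabla a(x)$. By \eqref{Xa}, every vector is the gradient at $x$ of an element of $\A$.

Given $y\ne x$, take $X$ as in {\bf (Hs)} and $b\in\A$ with $\nabla b(x)=X(x)$. Then $Xb\in\A$ vanishes at $y$ and not at $x$, so $\A$ separates points. Nachbin's theorem \cite{N49} states that a subalgebra of $C^\infty(\Omega)$ is dense if it contains the constants, separates points, and has gradients spanning $\R^n$ at each point. Hence $\A$ is dense.

\vskip 0.2 truecm
{\em Step 4.} (Density of $\g$) Let $Z\in\VF(\Omega)$ and let $\K\subset\Omega$ be compact. By {\bf (Hj)} and a partition of unity, $Z=\sum_{i=1}^Nb_iX_i$ near $\K$, with $X_i\in\g$ and $b_i\in C^\infty(\Omega)$. Approximating each $b_i$ by $a_i\in\A$, we approximate $Z$ on $\K$, with any number of derivatives, by $\sum_ia_iX_i\in\g$.
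\end{proof}

\subsection{Genericity}
The next result follows the transversality argument of Lobry \cite{Lo}, which is used for finite ensembles in \cite{AS20}. Set
$$
D:=n\binom{n+3}{3}+n,\qquad N:=D+2n,
$$
and let $\mathcal P$ be the space of polynomial vector fields on $\R^n$ of degree at most $8N-1$.

\begin{proposition}\label{Pgen}
Let $f_1,f_2\in\VF(\Omega)$ and let $\varphi\in C^\infty(\Omega)$ be positive. For Lebesgue almost every $(p_1,p_2)\in\mathcal P^2$, the Lie algebra generated by $g_i:=f_i+\varphi p_i$, $i=1,2$, satisfies {\bf (Hj)} and {\bf (Hs)} on $\Omega$.
\end{proposition}

\begin{proof}
The equations $g_1(x)=g_2(x)=0$ define a submanifold of $\Omega\times\mathcal P^2$ of codimension $2n>n$. Its projection to $\mathcal P^2$ has measure zero, so we may suppose that $g_1$ and $g_2$ have no common zero. Then, given two points, one of the fields $g_1+cg_2$ with $c\in\{0,1,2\}$ is nonzero at both.

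Fix $c$ and the polynomial field $p_1+cp_2$. This fixes $h:=g_1+cg_2$, while $p_2$ is still free. Let $O$ be the open set of pairs $x\ne y$ in $\Omega$ with $h(x)\ne0$ and $h(y)\neq0$. For $(x,y,p_2)\in O\times\mathcal P$, let $\Psi(x,y,p_2)$ be the $D\times N$ matrix with columns
$$
\big(j^3Z_k(x),Z_k(y)\big),\qquad Z_k:=\ad_h^{4k}g_2,\quad k=0,\dots,N-1 .
$$
We claim that the affine map $\Psi(x,y,\cdot)$ is onto. Put $r:=4N-1$. Polynomials of degree at most $2r+1$ have arbitrary $r$-jets at two distinct points. Since $\varphi>0$, the $r$-jets of $g_2$ at $x$ and $y$ are arbitrary as well. Choose coordinates near $x$ and near $y$ in which $h=\partial_1$. This transforms all columns by the same linear isomorphism. The entries become the components of $\partial^\gamma\partial_1^{4k}g_2(x)$, $|\gamma|\le3$, and of $\partial_1^{4k}g_2(y)$. These are distinct derivatives of order at most $r$, which proves the claim.

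Thus $\Psi$ is a submersion. The matrices of rank less than $D$ form a finite union of submanifolds of codimension at least $N-D+1=2n+1$. Since $\dim O=2n$, their preimage projects to a null subset of $\mathcal P$. We now use Fubini's theorem for each $c$; the exceptional sets are $\sigma$-compact, hence measurable. For almost every $(p_1,p_2)$ and all $x\ne y$, the map $X\mapsto(j^3X(x),X(y))$ is then surjective on the Lie algebra. This gives both conditions.
\end{proof}

\section{Fast fields and open-loop controls}\label{s3}
Here we show that an element of $\g_f$ along which $W$ decreases yields a state-independent control with nearly the same effect. In this section we assume {\bf (Ht)} and set $\Omega:=\R^n\setminus\C$. The set $U$ is arbitrary, and we only require each $f(\cdot,u)$ to be continuous.

\subsection{Fast fields}

\begin{definition}[Fast field]\label{Dfast}
A field $g\in\VF(\Omega)$ is \emph{fast} for \eqref{E} if, for every compact $\K\subset\Omega$ and every $\varepsilon>0$, there are $u_1,\dots,u_q\in U$ and $\tau_1,\dots,\tau_q>0$ such that
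$$
\sum_i\tau_i\le\varepsilon,\qquad \Big|\sum_i\tau_if(x,u_i)-g(x)\Big|\le\varepsilon\quad\forall x\in\K .
$$
It is \emph{reversible} if $-g$ is fast too. We denote by $\g_f$ the Lie algebra generated by the reversible fast fields.
\end{definition}

\begin{remark}\label{Rfast}{\rm
Positive multiples of fast fields are fast. In the setting of \cite{LM}, the fields $F(\cdot,0,w)$ of the fast dynamics are fast whenever they are smooth. For $f=f_0+\sum_iu_if_i$ and $U=\R^m$, smooth input fields $f_1,\dots,f_m$ are reversible. A scalar control can also produce two reversible fields. Indeed, let $f=f_0+uf_1+u^3f_2$ and $U=\R$, with $f_1,f_2$ smooth. Then $f_2$ is reversible, and so is $f_1$, because $8f(\cdot,u)+f(\cdot,-2u)=9f_0+6uf_1$.}
\end{remark}

\begin{definition}[Perturbed trajectory]
Let $L\ge0$ and let $u$ be a piecewise constant control. An \emph{$L$-perturbed trajectory} of $u$ is an absolutely continuous function $x:[t_0,t_1]\to\R^n$ such that
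$$
|\dot x(t)-f(x(t),u(t))|\le L\,(1+\d(x(t)))\qquad\text{for a.e. }t .
$$
\end{definition}

Trajectories are not stopped if they meet the target.

\begin{lemma}\label{Lfast}
Let $g$ be fast, $\K\subset\Omega$ compact, $L\ge0$ and $\varepsilon>0$. There is a piecewise constant control $v:[0,\tau]\to U$, with $0<\tau\le\varepsilon$, such that every $L$-perturbed trajectory $x:[t',t'']\to\K$ of $v$, with $[t',t'']\subseteq[0,\tau]$, satisfies
$$
\Big|x(t'')-x(t')-\frac1\tau\int_{t'}^{t''}g(x(t))\,dt\Big|\le\varepsilon .
$$
\end{lemma}

\begin{proof}
Let $M:=L\max_\K(1+\d)$, and apply Definition \ref{Dfast} with $\varepsilon':=\varepsilon/(M+2)$. Set $\tau:=\sum_i\tau_i$ and $G:=\sum_i\tau_if(\cdot,u_i)$. Divide $[0,\tau]$ into $k$ equal intervals. In each of them, let $v$ take the value $u_i$ for a time $\tau_i/k$, for $i=1,\dots,q$.

The speed of $x$ is bounded independently of $k$. Let $I\subseteq[t',t'']$ be one of the $k$ intervals, with left endpoint $t_*$. By uniform continuity on $\K$, both $\int_If(x,v)\,dt$ and $\tau^{-1}\int_IG(x)\,dt$ equal $G(x(t_*))/k+o(1/k)$, uniformly in $x$ and $I$. The at most two incomplete intervals contribute $O(1/k)$. The perturbation contributes at most $M\varepsilon'$, and replacing $G$ by $g$ costs at most $\varepsilon'$. The total error is at most $(M+1)\varepsilon'+o(1)$, which is less than $\varepsilon$ for large $k$.
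\end{proof}

\subsection{Decrease of $W$ without feedback}

\begin{proposition}\label{Pstrip}
Let $0<a<b$, and suppose that some $Y\in\g_f$ satisfies
\begin{equation}\label{dec}
\langle\nabla W,Y\rangle<0\qquad\text{on }\{a\le W\le b\}.
\end{equation}
Then, for all $L\ge0$ and $\lambda,\eta>0$, there is a periodic, piecewise constant control $v:[0,+\infty)\to U$ such that every $L$-perturbed trajectory $x:[t_0,t_1]\to\R^n$ of $v$ with $W(x(t_0))\le b$ satisfies
\begin{equation}\label{strip}
W(x(t))\le e^\eta\,\Big(e^{-\lambda(t-t_0)}W(x(t_0))\vee a\Big)\qquad\forall t\in[t_0,t_1].
\end{equation}
\end{proposition}

\begin{proof}
Put $V:=\log W$, with $V=-\infty$ on $\C$, and $A:=\log a$, $B:=\log b$. The sets $\K_r:=\{A-r\le V\le B+r\}$ are compact subsets of $\Omega$. Choose $\delta\in(0,\eta/3]$ small and rescale $Y$, so that $\langle\nabla V,Y\rangle\le-3$ on $\K_\delta$. Set $\K:=\K_{3\delta}$.

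\vskip 0.2 truecm
{\em Step 1.} (A cycle of fast flows) The field $Y$ is a finite sum of iterated brackets of reversible fast fields. If $X$ is such a bracket, of length $\ell$, the corresponding iterated commutator of the time-$t$ flows has the expansion $z+t^\ell X(z)+O(t^{\ell+1})$, locally uniformly in $z$ (see \cite{MM}). We take $t=h^{1/\ell}$ and compose these maps. This gives fast fields $g_1,\dots,g_p$ and positive numbers $c_j=c_j(h)$, tending to $0$ with $h$, such that
$$
\Phi_h(z):=e^{c_pg_p}\circ\dots\circ e^{c_1g_1}(z)=z+hY(z)+o(h)
$$
uniformly on $\K$. Fix $h\in(0,\delta/2]$ so small that
\begin{equation}\label{cycle}
V\circ\Phi_h\le V-2h\ \text{ on }\K_\delta,\qquad \sum_jc_j\max_\K|\langle\nabla V,g_j\rangle|\le\delta/2 .
\end{equation}
Let $Z(s,\cdot):=c_jg_j$ for $s\in[j-1,j)$. A solution of $y'=Z(s,y)$ that starts in $\K_\delta$, at any $s\in[0,p]$, exists up to $s=p$, and $V$ varies along it by at most $\delta/2$.

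\vskip 0.2 truecm
{\em Step 2.} (One period of the control) Apply Lemma \ref{Lfast} to each $c_jg_j$, with $\K$, $L$ and a small $\varepsilon$. Concatenate the controls to get $v:[0,\tau]\to U$, with $\tau\le p\varepsilon$. Let $t(s)$ map $[j-1,j]$ affinely onto the $j$-th time interval.

Let $x$ be an $L$-perturbed trajectory on $[t',t'']\subseteq[0,\tau]$ with $x(t')\in\K_\delta$. As long as $x$ stays in $\K$, the function $x(t(s))$ satisfies the integral form of $y'=Z(s,y)$ up to an error $p\varepsilon$. Let $y$ be the exact solution with the same initial data, and let $\Lambda$ be a Lipschitz constant of the fields $c_jg_j$ on $\K$. Gronwall's lemma gives $|x(t(s))-y(s)|\le p\varepsilon e^{p\Lambda}$. We fix $\varepsilon$ so small that this implies $|V(x(t(s)))-V(y(s))|\le h$, and that $\lambda\tau\le h$. Then
$$
|V(x(t))-V(x(t'))|\le\delta .
$$
So $x$ stays in $\K_{2\delta}$ and never leaves $\K$. If moreover $[t',t'']=[0,\tau]$, then \eqref{cycle} gives $V(x(\tau))\le V(x(0))-h$.

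Now suppose only that $V(x(t'))\le B+\delta$. If $V(x(t'))<A$, we apply the above from the first time, if any, at which $V(x)=A$. In all cases,
\begin{align}
V(x(t))&\le \big(V(x(t'))\vee A\big)+\delta\qquad\forall t\in[t',t''],\label{P1}\\
V(x(\tau))&\le \big(V(x(0))-h\big)\vee(A+\delta)\qquad\text{if }[t',t'']=[0,\tau].\label{P2}
\end{align}

\vskip 0.2 truecm
{\em Step 3.} (Iteration) Extend $v$ periodically. Let $x$ be as in the statement and $V_0:=V(x(t_0))$. Let $s_0$ be the first multiple of $\tau$ with $s_0\ge t_0$, and $s_k:=s_0+k\tau$. By \eqref{P1}, \eqref{P2} and induction,
$$
V(x(s_k))\le\big((V_0-kh)\vee A\big)+\delta\le B+\delta .
$$
For $t\in[s_k,s_{k+1}]$ we have $\lambda(t-t_0)\le(k+2)h\le kh+\delta$. Hence \eqref{P1} gives
$$
V(x(t))\le\big((V_0-\lambda(t-t_0))\vee A\big)+3\delta .
$$
The same bound holds on $[t_0,s_0]$, again by \eqref{P1}. This proves \eqref{strip}.
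\end{proof}

Next we concatenate these controls over strips that approach the target.

\begin{lemma}\label{Lconc}
Let $\lambda>0$, $0<b_0\le b_1\le\cdots$ and $0\le L_0\le L_1\le\cdots$. Suppose that, on each interval $[j,j+1)$, $j\geq0$, the control $u$ coincides with a control given by Proposition \ref{Pstrip} for
$$
a=\tfrac12b_0e^{-\lambda(j+1)},\qquad b=b_j,\qquad L=L_j,\qquad \eta=\eta_j:=2^{-j-1}\log2 .
$$
Let $J\ge0$ be an integer. Then every $L_J$-perturbed trajectory of $u$ that starts at a time $t_0\ge J$, with $W(x(t_0))\le b_J/2$, satisfies
\begin{equation}\label{env}
W(x(t))\le 2e^{-\lambda(t-t_0)}W(x(t_0))\vee b_0e^{-\lambda t}.
\end{equation}
\end{lemma}

\begin{proof}
Let $2m(t)$ be the right-hand side of \eqref{env}. Then $2m\le b_J$ and $m(t)=e^{-\lambda(t-s)}m(s)$. On $[j,j+1]$ we have $m\ge\frac12b_0e^{-\lambda(j+1)}$. Suppose that $W(x(s))\le c\,m(s)$ for some $s\geq t_0$ in $[j,j+1)$ and some $c\in[1,2]$. Then $W(x(s))\le b_j$, and \eqref{strip} gives $W(x(t))\le ce^{\eta_j}m(t)$ on $[s,j+1]$. We start from $s=t_0$ with $c=1$ and iterate, using $\prod_je^{\eta_j}=2$.
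\end{proof}

\section{Open-loop stabilization theorems}\label{s4}
We now combine Sections \ref{s2} and \ref{s3}. We first assume the rank conditions everywhere outside the target. We then assume them only near the target and identify the global condition that is necessary and sufficient.

\subsection{Main result}

\begin{definition}[Open-loop stabilizer]\label{Dstab}
Let $R\in(0,+\infty]$ and $L\ge0$. A piecewise constant control $u:[0,+\infty)\to U$ \emph{stabilizes \eqref{E} on $B_R(\C)$ with margin $L$} if there is $\beta\in\mathcal{KL}$ with the following property. For all $0\le t_0<t_1$, every absolutely continuous $x:[t_0,t_1]\to\R^n$ with $x(t_0)\in B_R(\C)$ and
\begin{equation}\label{van}
|\dot x(t)-f(x(t),u(t))|\le L\,\d(x(t))\qquad\text{for a.e. }t
\end{equation}
satisfies $\d(x(t))\le\beta(\d(x(t_0)),t-t_0)$ on $[t_0,t_1]$.
\end{definition}

In particular, the solutions of \eqref{E} from $B_R(\C)$ are then defined for all later times.

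\begin{theorem}[Open-loop stabilization]\label{Tmain}
Assume {\bf (Ht)} and {\bf (Hl)}, and let $\g_f$ satisfy {\bf (Hj)} and {\bf (Hs)} on $\R^n\setminus\C$. Fix $\lambda>0$.
\begin{itemize}
\item[{\rm (i)}] For all finite $R>0$ and $L\ge0$, there is a control that stabilizes \eqref{E} on $B_R(\C)$ with margin $L$.
\item[{\rm (ii)}] If $\sup_x|f(x,u)|/(1+|x|)<+\infty$ for every $u\in U$, there is a single control that stabilizes \eqref{E} on $\R^n$ with every margin $L\ge0$.
\end{itemize}
In both cases, the $L$-perturbed trajectories that start in $B_R(\C)$ satisfy
\begin{equation}\label{rate}
W(x(t))\le c\,e^{-\lambda(t-t_0)} ,
\end{equation}
with $c$ independent of $t_0$ and of the trajectory. In case {\rm (ii)} this holds for all finite $R$ and $L$, with $c$ depending on them.
\end{theorem}

\begin{proof}
Let $0<a<b$. On the compact set $\{a\le W\le b\}$, the continuous, nonvanishing field $-\nabla W$ is a uniform limit of smooth fields. By Theorem \ref{TSW} it is a uniform limit of elements of $\g_f$. Hence \eqref{dec} holds for some $Y\in\g_f$, and Proposition \ref{Pstrip} is available for all $a,b$.

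\vskip 0.2 truecm
{\em Step 1.} (Choice of the control) We take $u$ as in Lemma \ref{Lconc}. In case (i), let $L_j:=L$ and $b_j:=2\max_{B_R(\C)}W$ for all $j$.

In case (ii), let $L_j:=j$ and $b_0:=1$, and define $b_j$ recursively. Suppose that $u$ is defined on $[0,j)$, where it takes finitely many values. By linear growth and Gronwall's lemma, there is a bounded set, containing $B_j(\C)$, in which all $j$-perturbed trajectories that start in $B_j(\C)$ at a time $t_0\le j$ remain up to time $j$. Choose $b_j\ge b_{j-1}$ with $W\le b_j/2$ on this set, and use it to define $u$ on $[j,j+1)$.

\vskip 0.2 truecm
{\em Step 2.} (Attractivity) Let $R$ and $L$ be finite. Put $J:=0$ in case (i), and let $J\ge R\vee L$ be an integer in case (ii). Let $x$ be an $L$-perturbed trajectory with $x(t_0)\in B_R(\C)$, and set $t_*:=t_0\vee J$. By Step 1, $W(x)\le b_J/2$ on $[t_0,t_*]$. By Lemma \ref{Lconc}, $W(x(t))\le b_Je^{-\lambda(t-t_*)}$ for $t\ge t_*$. Since $t_*\le t_0+J$, we get \eqref{rate} with $c=b_Je^{\lambda J}$.

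\vskip 0.2 truecm
{\em Step 3.} (Stability) Suppose that $x$ also satisfies \eqref{van}. Given $\varepsilon>0$, choose $T\ge J$ with $b_0e^{-\lambda T}\le\varepsilon$, and set $t^*:=t_0\vee T$. By Step 2, $x$ stays in the compact set $\{W\le b_J\}$. By {\bf (Hl)}, there is $c_T$ such that $|f(z,u(t))|\le c_T\,\d(z)$ for $z$ in this set and $t\le T$. Hence
$$
\d(x(t))\le e^{(c_T+L)T}\d(x(t_0))\qquad\forall t\in[t_0,t^*].
$$
If $\d(x(t_0))$ is small enough, independently of $t_0$, this gives $W(x)\le\frac12\min\{\varepsilon,b_J\}$ on $[t_0,t^*]$. Lemma \ref{Lconc} then gives $W(x(t))\le\varepsilon$ for all $t\ge t^*$.

\vskip 0.2 truecm
{\em Step 4.} (Descent rate) Fix $L$, and let $R=+\infty$ in case (ii). Let $\omega(r,s)$ be the supremum of $\d(x(t))$ over all solutions of \eqref{van} and all times with $\d(x(t_0))\le\min\{r,R\}$ and $t-t_0\ge s$. The function $\omega$ is nondecreasing in $r$ and nonincreasing in $s$. By Step 2 it is finite and tends to $0$ as $s\to+\infty$. By Step 3, $\omega(r,0)\to0$ as $r\to0$. Therefore
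$$
\beta(r,s):=re^{-s}+\int_1^2\!\!\int_{s-1}^s\omega(\theta r,\sigma\vee0)\,d\sigma\,d\theta
$$
belongs to $\mathcal{KL}$ and satisfies $\beta\ge\omega$.
\end{proof}

\begin{corollary}\label{Cgen}
Let $f_1,f_2\in\VF(\R^n)$ be globally Lipschitz and vanish at $0$. Let $k\ge1$ be an integer and $\varphi(x):=|x|^{2k}e^{-|x|^2}$. For almost every $(p_1,p_2)\in\mathcal P^2$, the fields $g_i:=f_i+\varphi p_i$ have the following property. There is a piecewise constant control $u:[0,+\infty)\to\R^2$ such that the origin is uniformly globally asymptotically stable for
$$
\dot x=f_0(x)+u_1(t)g_1(x)+u_2(t)g_2(x),
$$
for every globally Lipschitz $f_0$ with $f_0(0)=0$. The same holds, with a scalar control, for $\dot x=f_0(x)+u(t)g_1(x)+u(t)^3g_2(x)$.
\end{corollary}

\begin{proof}
By Proposition \ref{Pgen} and Remark \ref{Rfast}, Theorem \ref{Tmain}\,(ii) applies to both systems with $f_0=0$, $\C=\{0\}$ and $W(x)=|x|$. A drift with Lipschitz constant $L$ is a perturbation of the form \eqref{van}.
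\end{proof}

\begin{remark}{\rm
These controls can succeed where continuous time-invariant feedback fails. Take $n\ge3$ and $f_0=f_1=f_2=0$. For almost every $(p_1,p_2)$, the vectors $p_1(0),p_2(0)$ are independent. Choose $e$ outside their span. Near the origin no velocity is a nonzero multiple of $e$, so Brockett's necessary condition \cite{Br} is violated.}
\end{remark}

\subsection{Two states at a time}
Consider the control-affine system
\begin{equation}\label{Ea}
\dot x=f_0(x)+\sum_{i=1}^mu_ig_i(x),\qquad u\in\R^m,
\end{equation}
and its fast dynamics
\begin{equation}\label{Ef}
\dot x=\sum_{i=1}^mu_ig_i(x),\qquad u\in\R^m .
\end{equation}

\begin{theorem}\label{Tpairs}
Assume {\bf (Ht)}. Let $g_1,\dots,g_m\in\VF(\R^n)$ be complete and vanish on $\C$. Suppose that the Lie algebra they generate satisfies {\bf (Hj)} and {\bf (Hs)} on $\mathcal N\setminus\C$, for some open neighborhood $\mathcal N$ of $\C$. Then the following are equivalent:
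\begin{itemize}
\item[{\rm (i)}] for any $z_1,z_2\in\R^n$ there is a control in $L^\infty_{loc}([0,+\infty),\R^m)$ for which the solutions of \eqref{Ef} from $z_1$ and from $z_2$ both exist on $[0,+\infty)$ and tend to $\C$;
\item[{\rm (ii)}] for every finite $R>0$ there are a piecewise constant control and $\beta\in\mathcal{KL}$ such that all solutions of \eqref{Ef} with $x(0)\in B_R(\C)$ satisfy \eqref{KLintro};
\item[{\rm (iii)}] for every locally Lipschitz $f_0$ that vanishes on $\C$, property {\rm (ii)} holds for \eqref{Ea}.
\end{itemize}
\end{theorem}

\begin{proof}
The implications ${\rm (iii)}\Longrightarrow{\rm (ii)}\Longrightarrow{\rm (i)}$ are immediate. Assume (i), and fix $f_0$ and $R$.

\vskip 0.2 truecm
{\em Step 1.} (Near the target) Choose $r>0$ so small that $b:=2\max_{B_r(\C)}W$ satisfies $\{W\le b\}\subset\mathcal N$. The $g_i$ are reversible fast fields of \eqref{Ea}. Theorem \ref{TSW}, applied on $\mathcal N\setminus\C$, gives \eqref{dec} for this $b$ and every $a\in(0,b)$. These are the only strips used in the proof of Theorem \ref{Tmain}\,(i) for the radius $r$. Hence some control $u^*$ stabilizes \eqref{Ea} on $B_r(\C)$, with margin $0$.

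\vskip 0.2 truecm
{\em Step 2.} (A larger Lie algebra) Let $\Gamma$ be the group generated by the flows of the $g_i$. Its elements fix $\C$ pointwise, so they preserve $\Omega=\R^n\setminus\C$. Let $\mathcal G$ be the set of the push-forwards $\phi_*g_i$, with $\phi\in\Gamma$, and let $\hat\g$ be the Lie algebra that they generate. Then $\phi_*\hat\g=\hat\g$ for all $\phi\in\Gamma$, and the flows of the fields of $\mathcal G$ lie in $\Gamma$.

Let $x\ne y$ be points of $\Omega$. By (i), a bounded control brings both into $\mathcal N$ at some finite time. This control is a weak$^*$ limit of uniformly bounded, piecewise constant controls with values on the coordinate axes, and the corresponding solutions converge uniformly. So there is $\phi\in\Gamma$ with $\phi(x),\phi(y)\in\mathcal N\setminus\C$. The algebra $\hat\g$ satisfies the rank conditions at these two points, and $\phi_*$ acts isomorphically on jets. Therefore $\hat\g$ satisfies {\bf (Hj)} and {\bf (Hs)} on all of $\Omega$. By Theorem \ref{TSW} it is dense in $\VF(\Omega)$.

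\vskip 0.2 truecm
{\em Step 3.} (Compression) Consider the auxiliary system $\dot x=c\,g(x)$, with control $(c,g)\in\R\times\mathcal G$. All fields of $\mathcal G$ are reversible fast fields for it. By Step 2, Proposition \ref{Pstrip} applies to this system on every strip. Take $L=0$, $\lambda=1$ and $\eta=\log2$. Choose the lower level $a$ with $\{W\le2a\}\subseteq B_{r/2}(\C)$, and an upper level greater than $a\vee\max_{B_R(\C)}W$. By \eqref{strip}, the flow map $\psi$ of the resulting control, at a large time, sends $B_R(\C)$ into $B_{r/2}(\C)$. The control is piecewise constant, so $\psi\in\Gamma$.

Thus $\psi$ is the time-one map of \eqref{Ef} for some piecewise constant control $v$. Apply the control $kv(kt)$ to \eqref{Ea} on $[0,1/k]$. In the time $s=kt$ the equation reads $y'=\sum_iv_i(s)g_i(y)+f_0(y)/k$. For large $k$, the solutions from $B_R(\C)$ stay in a compact set and end in $B_r(\C)$. All the fields vanish on $\C$, so Gronwall's lemma gives $\d(x(t))\le c_0\,\d(x(0))$ on $[0,1/k]$, for some constant $c_0$. Continuing with $u^*(t-1/k)$, we obtain \eqref{KLintro} for a suitable $\beta$.
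\end{proof}

\section{An example}\label{s5}
We consider a family of planar systems which are GAC to the origin only with unbounded controls. One term, of arbitrarily small size, decides whether the state has to be measured.

Identify $\R^2$ with $\mathbb C$, let $\C=\{0\}$ and $\kappa\ge0$, and consider
\begin{equation}\label{ex}
\dot z=z+u_1\,iz+u_2\,(\bar z^2+\bar z^3+\kappa z^2),\qquad (u_1,u_2)\in\R^2 .
\end{equation}
If $|u_2|\le M$, then $\frac{d}{dt}|z|\ge|z|-M\big((1+\kappa)|z|^2+|z|^3\big)$, which is positive for small $z\ne0$. So no nonzero solution tends to the origin under a bounded control. With unbounded controls, \eqref{ex} is GAC for every $\kappa\ge0$. Indeed, $u_2=0$ and a constant $u_1$ bring the state to the positive real axis at time $1$. From then on, $u_1=0$ and $u_2=-2/((1+\kappa)z+z^2)$ give $\dot z=-z$.

Let $\g$ be the real Lie algebra generated by the two input fields. In complex notation, $[p,q]=q_zp+q_{\bar z}\bar p-p_zq-p_{\bar z}\bar q$. For $c,c'\in\mathbb C$ this gives
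\begin{align}
[iz,c\,z^a\bar z^b]&=i(a-b-1)\,c\,z^a\bar z^b,\label{b1}\\
[cz^2,c'z^a\bar z^b]&=(a-2)\,cc'\,z^{a+1}\bar z^b+b\,\bar cc'\,z^a\bar z^{b+1}.\label{b2}
\end{align}
By \eqref{b1}, the fields $\bar z^2$, $\bar z^3$ and $z^2$ are eigenvectors of $\ad_{iz}^2$, with the distinct eigenvalues $-9$, $-16$ and $-1$. Hence $\g$ contains $\bar z^2$, $\bar z^3$ and $\kappa z^2$, and by \eqref{b1} all their complex multiples. The fields $\bar z^2(c+c'\bar z)$ take arbitrary values at two distinct nonzero points. Thus {\bf (Hs)} holds for every $\kappa$, and so does the usual Lie rank condition for pairs of states.

\vskip 0.2 truecm
Let $\kappa=0$. Both input fields have divergence $0$, and the drift has divergence $2$. Under any control $u(t)$, the area of the image of a disc grows like $e^{2t}$ as long as the solutions exist. So no single control achieves \eqref{KLintro} on a neighborhood of the origin. In particular, {\bf (Hj)} cannot be dropped from Theorem \ref{Tmain}.

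\vskip 0.2 truecm
Let $\kappa>0$. Replacing $(c,c')$ by $(ic,-ic')$ in \eqref{b2} keeps the first term and changes the sign of the second. So, if $\g$ contains all complex multiples of $z^a\bar z^b$, it contains the two terms separately. Starting from $\bar z^2$, we obtain all complex multiples of $z^a\bar z^b$ with $a\le2$ and $b\ge2$. In particular, $\g$ contains $\bar z^2q$ for every complex polynomial $q(z,\bar z)$ of degree at most $2$. Multiplication by $\bar z^2$ is invertible on $2$-jets at any $z\ne0$, so {\bf (Hj)} holds. By Theorem \ref{Tmain}\,(i), for every $R>0$ one control $u(t)$, necessarily unbounded, stabilizes \eqref{ex} on the whole disc $|z|\le R$.

\end{document}
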